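\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mean}[1]{\langle #1 \rangle}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Algebraic Constructions Below the Ramanujan Bound:\\
Quantization and a Sharp Limit on Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove three results about families of regular bipartite graphs that are defined by a fixed, geometrically irreducible system of equations over growing finite fields. Let $d$ be the degree, $n$ the number of vertices on each side, and $\sigma_2$ the second singular value. First, if such a family beats the Ramanujan bound by a constant factor, then $\limsup \sigma_2/\sqrt d = 2\cos(\pi/m)$ for an integer $m\ge 2$, and the whole spectrum collapses into finitely many clusters. Second, we determine the optimal value of this constant at every polynomial size $n\sim d^\alpha$. In particular, no such family with $\alpha>5$ beats the Ramanujan bound by a constant factor, so generalized hexagons are as large as possible. The known bounds for general graphs place no restriction on $\alpha$. Third, we prove quantization and a size bound for unbalanced bigraphs, and show that only two limiting spectral distributions with infinite support are possible for balanced Ramanujan families of this kind.
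\end{abstract}

\section{Introduction}\label{sec:intro}

The expansion of a $d$-regular bipartite graph with $n$ vertices on each side is measured by the second singular value $\sigma_2$ of its biadjacency matrix. If $d$ is fixed and $n\to\infty$, the Ramanujan bound $2\sqrt{d-1}$ is asymptotically optimal. In applications such as matrix completion, however, $d$ grows with $n$, and then one can do better. Burnwal, Sinha and Vidyasagar \cite{BSV} point out that their array code graphs, like the graphs of Gunnells \cite{Gunnells}, have $\sigma_2\sim\sqrt d$. They use the resulting slack to avoid prohibited edges. They also notice that in both families almost all singular values coincide.

Generalized quadrangles give $\sigma_2\sim\sqrt{2d}$ with $n\sim d^3$, and generalized hexagons give $\sigma_2\sim\sqrt{3d}$ with $n\sim d^5$. Here too there are only a few distinct singular values. We know of no family of larger polynomial size with a constant below $2$. Yet the linear programming bound of Cioab\u{a}, Koolen and Nozaki \cite{CKN} permits such a constant at $n\sim d^\alpha$ for every $\alpha$. This raises three questions. Which constants can be achieved? How large can the graphs be? Must the singular values nearly coincide?

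All of these examples are defined by polynomial equations over a finite field. We answer the three questions for such \textit{algebraic families} (Definition \ref{def:family}), with no assumption on girth, symmetry or distance-regularity. Write $\Lambda=\limsup\sigma_2/\sqrt d$. The contributions are the following.

\begin{enumerate}
\item {\bf [Quantization below the Ramanujan bound]} The values of $\Lambda$ below $2$ are exactly the numbers $2\cos(\pi/m)$, $m\geq2$. Whenever $\Lambda<2$, \textit{all} nontrivial singular values lie in finitely many shrinking clusters, and algebraically conjugate clusters have the same size.

\item {\bf [The optimal constant at every polynomial size]} The least value of $\Lambda$ among algebraic families with $n\geq(1-o(1))d^{\alpha}$ is
\[
\begin{array}{c|cccc}
 & 1<\alpha\le2 & 2<\alpha\le3 & 3<\alpha\le5 & \alpha>5\\ \hline
\min\Lambda & 1 & \sqrt2 & \sqrt3 & 2
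\end{array}
\]
Thus, for algebraic families, the full Alon--Boppana constant $2$ is already in force beyond $n=d^5$.

\item {\bf [Unbalanced bigraphs and limiting distributions]} Quantization and an absolute bound on the size exponent also hold for unbalanced bigraphs. For balanced Ramanujan families, the averaged distribution of singular values is finitely supported or is one of two explicit laws.
\end{enumerate}

The closest earlier result in spirit is the theorem of Feit and Higman \cite{FH}, which restricts finite generalized polygons by using the integrality of eigenvalue multiplicities. That argument, like the nonexistence results in \cite{CKN}, concerns graphs that attain a bound \textit{exactly}, so that the multiplicities can be computed. We borrow the idea that a multiplicity is an integer, but apply it to clusters. The rigidity we need comes from Deligne's theorem on weights, combined with a classical theorem of Fekete. The numbers $2\cos(\pi/m)$ are familiar from Kronecker's theorem \cite{Kronecker} and from Jones' index theorem \cite{Jones}.

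\subsection{Organization of paper}

Section \ref{sec:review} gives definitions and the known results that we use. Section \ref{sec:quant} proves the quantization theorem, and Section \ref{sec:new} constructs a family for each permitted value. Section \ref{sec:size} establishes the table above. The third contribution occupies Sections \ref{sec:unbal} and \ref{sec:dist}. Section \ref{sec:conc} lists what remains open.

\section{Review of Ramanujan Bigraphs and Algebraic Families}\label{sec:review}

\subsection{Spectral Bounds}

Let $B\in\{0,1\}^{n_r\times n_c}$ be the biadjacency matrix of a \textbf{$(d_r,d_c)$-biregular} graph, so that each row has $d_r$ ones and each column has $d_c$ ones. Let $\sigma_1^2\geq\dots\geq\sigma_{n_r}^2$ be the eigenvalues of $BB^\top$. Then $\sigma_1^2=d_rd_c$, and the other $\sigma_i$ are called \textbf{nontrivial}. Put
\[
s=d_c-1,\qquad t=d_r-1,\qquad y_i=\frac{\sigma_i^2-s-t}{\sqrt{st}} .
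\]
The Ramanujan bound $\sigma_2\leq\sqrt s+\sqrt t$ says that $y_2\leq2$. The two-sided condition $|\sqrt t-\sqrt s|\le\sigma_i\le\sqrt t+\sqrt s$ says that $|y_i|\le2$.

For arbitrary $d$-regular bipartite graphs with $d\to\infty$ and $n\sim d^\alpha$, the bound of \cite[Theorem 4.7]{CKN} gives
\begin{equation}\label{eq:moore}
\liminf\frac{\sigma_2}{\sqrt d}\geq2\cos\frac{\pi}{\lceil\alpha\rceil+1}.
\end{equation}
See \cite{Friedman} for an earlier bound of this shape in terms of the diameter. We quote \eqref{eq:moore} only for comparison.

Let $D_k\in\Z[x]$ be defined by $D_k(z+z^{-1})=z^k+z^{-k}$. Let $W_k$ be the number of closed walks of length $2k$ that start at a row vertex and never backtrack, even when read cyclically. The logarithm of Hashimoto's formula for the zeta function of a biregular graph gives the following identity.

\begin{theorem}[See \cite{Hashimoto}]
For every $k\geq1$,
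\begin{equation}\label{eq:trace}
W_k=(st)^k+1+(st)^{k/2}\sum_{i=2}^{n_r}D_k(y_i)+(n_c-n_r)(-s)^k+(n_rd_r-n_r-n_c).
\end{equation}
\end{theorem}

As in Serre's proof of the Alon--Boppana theorem \cite{Serre}, we will use this through the inequality $W_k\geq0$.

\subsection{Algebraic Families}

Fix a prime power $q_0$ and positive integers $e_0,M$, and let
\[
\cQ=\{q_0^{e}: e=e_0+Mj,\ j=0,1,2,\dots\}.
\]
All limits are taken as $q\to\infty$ in $\cQ$. Let $X,Y$ be varieties over $\F_{q_0}$. Let $E\subseteq X\times Y$ be \textbf{constructible}, that is, given by a finite Boolean combination of polynomial equations over $\F_{q_0}$. Let $G_q$ be the bipartite graph with rows $X(\F_q)$, columns $Y(\F_q)$ and edges $E(\F_q)$.

\begin{definition}\label{def:family}
The graphs $G_q$, $q\in\cQ$, form an \textbf{algebraic family} if they are biregular for all large $q$, and
\begin{equation}\label{eq:irr}
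n_r\sim q^N,\qquad d_c\sim q^a,\qquad d_r\sim q^b
\end{equation}
for positive integers $N$ and $a\leq b$. The family is \textbf{balanced} if $a=b$, and \textbf{unbalanced} if $a<b$. For a balanced family we write $n=n_r$ and $d=d_r$, define the \textbf{exponent} $\alpha=N/a$, and put $\Lambda=\limsup\sigma_2/\sqrt d$.
\end{definition}

By the Lang--Weil estimate \cite{LW}, condition \eqref{eq:irr} is automatic when $X,Y,E$ are geometrically irreducible and $\dim X\le\dim Y<\dim E$. Nonbipartite graphs are included by taking $X=Y$ and $E$ symmetric; then $\sigma_2$ is the second largest eigenvalue in absolute value.

The square array code graph of \cite{BSV} is the incidence graph of points and nonvertical lines in $\F_q^2$. It makes sense for every prime power $q$, and gives an algebraic family. So do the point--hyperplane graphs of \cite{Gunnells}, the classical generalized polygons \cite{VM}, and the graphs of Lazebnik and Ustimenko \cite{LU}. Allowing $e$ to run over a progression admits constructions that use a field extension. For example, Li's graphs \cite{Li} are obtained with $e$ odd. The Lubotzky--Phillips--Sarnak graphs are not of this form, but Morgenstern's function field analogs are (see Section \ref{sec:size}).

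\subsection{Results from Number Theory}

Write $\Gamma$ for the Galois group of $\overline\Q\subset\mathbb C$ over $\Q$. A \textbf{Weil number} of weight $w\in\Z$ is an algebraic number all of whose conjugates have absolute value $q_0^{w/2}$.

\begin{definition}
A function $f$ on $\cQ$ is a \textbf{Weil sum} if, for all large $q=q_0^e\in\cQ$,
\[
f(q)=\sum_\omega c_\omega\,\omega^e ,
\]
where the sum is over finitely many Weil numbers, $c_\omega\in\Z$, and $c_{\tau\omega}=c_\omega$ for all $\tau\in\Gamma$.
\end{definition}

Weil sums take rational values for large $q$. They form a ring that contains $q$ and $q^{-1}$. The rationality of zeta functions and Deligne's theorem on weights give the next result.

\begin{theorem}[See \cite{Dwork} and {\cite[\S3.3]{Deligne}}]\label{thm:deligne}
If $V$ is a constructible subset of a variety over $\F_{q_0}$, then $|V(\F_q)|$ is a Weil sum.
\end{theorem}

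\begin{theorem}[See \cite{Kronecker}]\label{thm:kron}
An algebraic integer all of whose conjugates lie in $[0,4]$ equals $2+z+z^{-1}$ for a root of unity $z$.
\end{theorem}

If $z$ has order $m$, the conjugates of $2+z+z^{-1}$ are obtained by letting $z$ run over all primitive $m$-th roots of unity. The largest of them is $4\cos^2(\pi/m)$.

\begin{theorem}[See \cite{Fekete}]\label{thm:fekete}
If $0<\theta<4$, there is a monic $P\in\Z[x]$ with $\max_{[0,\theta]}|P|<1$.
\end{theorem}

This is where the constant of the Ramanujan bound enters, so we recall the classical argument. The monic Chebyshev polynomial $C_k$ of $[0,\theta]$ has sup norm $2(\theta/4)^k$. Fix $k_0\ge1$ with $\sum_{k\ge k_0}\|C_k\|<1/3$. For $l>k_0$, add to $C_l$ multiples of $C_{l-1},\dots,C_{k_0}$, with coefficients in $[0,1)$, so as to obtain $P_l+R_l$. Here $P_l\in\Z[x]$ is monic of degree $l$, and $R_l$ has degree less than $k_0$ and coefficients in $[0,1)$. By compactness, $\|R_l-R_{l'}\|<1/3$ for some $l>l'$. Take $P=P_l-P_{l'}$.

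\section{Quantization of the Second Singular Value}\label{sec:quant}

\begin{theorem}\label{thm:quant}
Suppose that a balanced algebraic family has $\Lambda<2$. Then
\[
\Lambda=2\cos(\pi/m)\quad\text{for some integer }m\geq2 .
\]
Moreover, there are a constant $\gamma>0$ and a finite $\Gamma$-stable set $\cZ\subset[0,4)$ of algebraic integers such that the following hold for all large $q$.
\begin{enumerate}
\item Every $\sigma_i^2/q^a$ with $i\geq2$ is within $q^{-\gamma}$ of a point of $\cZ$.
\item Conjugate points of $\cZ$ have equally many of these numbers within distance $q^{-\gamma}$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. For a function $f$ on $\cQ$, define its \textbf{mean}, when the limit exists, by
\[
\mean f=\lim_{J\to\infty}\frac1J\sum_{j<J}f(q_0^{e_0+Mj}).
\]

\begin{lemma}\label{lem:weil}
Let $f,f_1,\dots,f_l$ be Weil sums.
\begin{enumerate}
\item If $f$ is bounded, then $\mean f$ exists and is an integer.
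\item If $f$ is not eventually zero, there is a unique integer $w=w(f)$ such that $f^2/q^w$ is bounded and $\mean{f^2/q^w}\geq1$. In particular, $f\to0$ implies $f=O(q^{-1/2})$.
\item Suppose that $h:\cQ\to\Z$ and $h-\sum_i\kappa_if_i\to0$, where $\kappa_i\in\overline\Q$. Then $h-\sum_i\tau(\kappa_i)f_i\to0$ for every $\tau\in\Gamma$. If all $\kappa_i$ lie in $\Z$, then $h$ is a Weil sum.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following fact. Consider a finite sum $g(j)=\sum_\lambda C_\lambda\lambda^j$ over distinct nonzero $\lambda$, and let $R$ be the largest $|\lambda|$ with $C_\lambda\neq0$. Then $R^{-2j}|g(j)|^2$ is bounded, and its Ces\`aro mean is $\sum_{|\lambda|=R}|C_\lambda|^2>0$. Hence $R\leq1$ if $g$ is bounded, and $R<1$ if $g\to0$.

As a function of $j$, the Weil sum $f$ has this form, with
\[
C_\lambda=\sum_{\omega^M=\lambda}c_\omega\omega^{e_0}.
\]
If $f$ is bounded, then $\mean f=C_1$. This is an integer combination of roots of unity, and it is fixed by $\Gamma$. So it is an integer, which proves the first statement.

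In general $R=q_0^{Mw/2}$ for an integer $w$. Then $f^2/q^w$ is a bounded Weil sum with positive mean, and that mean is an integer. Uniqueness of $w$ is clear. This proves the second statement.

For the third, delete all terms of negative weight from the $f_i$. They remain Weil sums, and they change by $o(1)$. As sequences in $j$, they now satisfy a common linear recurrence with integer coefficients, whose characteristic roots are simple and have modulus at least one. Applying this recurrence operator to $h$ gives a sequence of integers that tends to zero. So $h$ satisfies the recurrence for all large $j$, and hence so does $h-\sum\kappa_if_i$. The latter sequence tends to zero, so by the fact above it is eventually zero. Thus $h=\sum\kappa_if_i$ for large $q$. This shows that $h$ is a Weil sum when the $\kappa_i$ are integers. Since $h(q)$ and the $f_i(q)$ are rational, applying $\tau$ gives the other claim.
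\end{proof}

\begin{lemma}\label{lem:moments}
In any algebraic family, $d_r$, $d_c$ and $\sum_{i\geq2}\sigma_i^{2k}$ are Weil sums, for every $k\geq0$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:deligne}, $\epsilon=1-n_r/q^N$ is a Weil sum. It tends to zero, so it is $O(q^{-1/2})$. For a large fixed $K$ we therefore have
\[
d_r=\frac{|E(\F_q)|}{n_r}=q^{-N}|E(\F_q)|\,(1+\epsilon+\dots+\epsilon^K)+o(1).
\]
Since $d_r$ is an integer, it is a Weil sum by Lemma \ref{lem:weil}(3). The same argument applies to $d_c$, because $n_c\sim q^{N+b-a}$. Finally, $\tr(BB^\top)^k$ counts closed walks, and these are the $\F_q$-points of a constructible set. Subtracting $(d_rd_c)^k$ gives the last claim.
\end{proof}

The next lemma is the heart of the paper. For a finite multiset $\Xi_q$ of real numbers and a function $g$, write $S_q(g)=\sum_{\xi\in\Xi_q}g(\xi)$.

\begin{lemma}\label{lem:cluster}
Let $0<\theta<4$. Suppose that $\Xi_q\subset[0,\theta]$ for all large $q$, and that $S_q(x^k)$ is a Weil sum for every $k\geq0$. Then there are $\gamma>0$ and a finite $\Gamma$-stable set $\cZ\subset[0,\theta]$ of algebraic integers with the following properties. For large $q$, every element of $\Xi_q$ is within $q^{-\gamma}$ of $\cZ$. The number $h_\zeta(q)$ of elements within $q^{-\gamma}$ of $\zeta\in\cZ$ is positive infinitely often, and $h_\zeta(q)=h_{\tau\zeta}(q)$ for all $\tau\in\Gamma$ and all large $q$.
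\end{lemma}

\begin{proof}
Take $P$ as in Theorem \ref{thm:fekete}, and let $\delta=\max_{[0,\theta]}P^2<1$. The Weil sums $f_k=S_q(P^{2k})$, $k\ge1$, satisfy
\begin{equation}\label{eq:decay}
0\leq f_{k+1}\leq\delta f_k .
\end{equation}
We claim that $f_k=O(q^{-1/2})$ for some $k$. If not, every $w(f_k)$ is defined and nonnegative. By \eqref{eq:decay} these integers are nonincreasing in $k$, so from some point on they have a constant value $w$. From that point on,
\[
1\leq\mean{f_{k+1}^2/q^w}\leq\delta^2\mean{f_k^2/q^w},
\]
which cannot hold for all large $k$. This proves the claim.

For this $k$, \textit{every} $\xi\in\Xi_q$ satisfies $P(\xi)^{2k}=O(q^{-1/2})$. Let $\cZ_0$ be the set of complex roots of $P$. It is a $\Gamma$-stable set of algebraic integers, and $|P(\xi)|\geq\operatorname{dist}(\xi,\cZ_0)^{\deg P}$. Fix $0<\gamma<1/(4k\deg P)$. For large $q$, each $\xi\in\Xi_q$ is then within $q^{-\gamma}$ of exactly one point of $\cZ_0$. Define $h_\zeta$ as in the statement, for all $\zeta\in\cZ_0$.

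Since $|\Xi_q|$ is a Weil sum, it is $O(q^C)$ for some $C>0$. Fix an integer $K>C/\gamma$. For $\zeta\in\cZ_0$, let $Q_\zeta\in\overline\Q[x]$ be the unique polynomial of degree less than $K|\cZ_0|$ such that
\[
Q_\zeta\equiv1 \bmod (x-\zeta)^K,\qquad Q_\zeta\equiv0\bmod(x-\eta)^K\quad\text{for }\eta\in\cZ_0\setminus\{\zeta\}.
\]
Then
\[
S_q(Q_\zeta)=h_\zeta(q)+O(q^{C-K\gamma})=h_\zeta(q)+o(1).
\]
The left side is a combination of the Weil sums $S_q(x^i)$, whose coefficients are those of $Q_\zeta$. By uniqueness, applying $\tau$ to these coefficients gives $Q_{\tau\zeta}$. So Lemma \ref{lem:weil}(3) shows that $h_\zeta-S_q(Q_{\tau\zeta})\to0$, and hence that $h_\zeta-h_{\tau\zeta}\to0$. Both functions are integer valued, so they agree for large $q$.

Let $\cZ$ consist of those $\zeta\in\cZ_0$ for which $h_\zeta$ is not eventually zero. This set is $\Gamma$-stable. It lies in $[0,\theta]$, because each of its points is a limit of points of that interval.
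\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Choose $\Lambda^2<\theta<4$. By Lemma \ref{lem:moments}, Lemma \ref{lem:cluster} applies to
\begin{equation}\label{eq:xi}
\Xi_q=\{\sigma_i^2/q^a:2\le i\le n_r\}.
\end{equation}
It gives both numbered statements, and shows that $\Lambda^2=\max\cZ$. This number is the largest among its conjugates, all of which lie in $[0,4)$. By Theorem \ref{thm:kron}, it equals $4\cos^2(\pi/m)$ with $m\geq2$.
\end{proof}

\section{A New Family for Every Permitted Value}\label{sec:new}

The classical generalized polygons give $m=3,4,6$, and complete bipartite graphs give $m=2$. We now show that Theorem \ref{thm:quant} cannot be strengthened by excluding any other value.

\begin{theorem}\label{thm:all}
For every $m\geq3$, there is a balanced algebraic family with $n=q^3$, $d=q^2+q-1$ and $\sigma_2/\sqrt d\to2\cos(\pi/m)$.
\end{theorem}

\begin{proof}
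Let $q$ run over the powers of a prime larger than $m$, and put $L=\lfloor m/2\rfloor$. Rows and columns are indexed by $\F_q^3$. Join the row $(x,y,z)$ to the column $(x+u,y',z+v)$ when $(u,v)\in T_{y,y'}$. To define these sets, start from the lines
\[
T_{y,y'}=\{(u,(y'-y)u):u\in\F_q\},
\]
and make two changes.
\begin{enumerate}
\item For $y\in\{1,\dots,L-1\}$, add to $T_{y,y+1}$ the points $(u,0)$, $u\neq0$. For every other $y$, add to $T_{y,y+1}$ the points $(u,u+u^2)$, $u\neq0$.
\item If $m$ is even, replace $T_{L,L}$ by $\{(u,u^2):u\in\F_q\}$.
\end{enumerate}
None of the added points lies on the line $v=u$. So every vertex has degree $q^2+q-1$. The edge set is clearly constructible.

Let $\psi$ be a nontrivial additive character of $\F_q$. The Fourier transform in $(x,z)$ turns $B$ into the direct sum, over $(\kappa,\lambda)\in\F_q^2$, of the $q\times q$ matrices
\[
B_{\kappa,\lambda}(y,y')=\sum_{(u,v)\in T_{y,y'}}\psi(\kappa u+\lambda v).
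\]
The original lines contribute $q$ when $\kappa+\lambda(y'-y)=0$, and contribute $0$ otherwise. The two changes affect only the entries $(y,y+1)$ and $(L,L)$. Recall that the sum of $\psi$ over the values of a nonconstant polynomial of degree at most two has modulus at most $\sqrt q$. There are three cases.

If $\kappa=\lambda=0$, the block is $q$ times the all-ones matrix plus $q-1$ times a permutation matrix. One singular value is $d$, and the others are $q-1$.

If $\kappa\neq0$, the original lines give either zero or $q$ times a permutation matrix. The changes contribute a matrix of norm $O(\sqrt q)$.

If $\kappa=0$ and $\lambda\neq0$, then up to an error of norm $O(q^{-1/2})$, the matrix $B_{0,\lambda}/q$ is the direct sum of an identity matrix and an $L\times L$ matrix. The latter has ones on the diagonal and superdiagonal, except that its last diagonal entry is zero when $m$ is even. After deleting a zero row if there is one, it is the biadjacency matrix of a path with $m-1$ vertices. Its norm is therefore $2\cos(\pi/m)\geq1$.

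Hence $\sigma_2=2q\cos(\pi/m)+O(\sqrt q)$.
\end{proof}

\section{The Optimal Constant at Every Polynomial Size}\label{sec:size}

\begin{theorem}\label{thm:size}
Every balanced algebraic family of exponent $\alpha$ satisfies
\[
\Lambda\geq\begin{cases}1&\text{if }\alpha>1,\\ \sqrt2&\text{if }\alpha>2,\\ \sqrt3&\text{if }\alpha>3,\\ 2&\text{if }\alpha>5.\end{cases}
\]
The first three bounds are attained at exponents $2$, $3$ and $5$ respectively. The last is attained at arbitrarily large exponents. In particular, $\Lambda<2$ implies $n\leq(1+o(1))d^5$.
\end{theorem}

The first two bounds agree with \eqref{eq:moore}. The third is stronger than \eqref{eq:moore} for $3<\alpha\leq4$, and the fourth is stronger for every $\alpha>5$.

\subsection{The Averaged Spectral Measure}\label{ssec:measure}

Consider a balanced algebraic family with $\Lambda\leq2$ and $\alpha>1$, and take $\Xi_q$ as in \eqref{eq:xi}. For $g\in\Z[x]$, the function $S_q(g)/q^N$ is a bounded Weil sum, so its mean is an integer. By polynomial approximation, the means $\mean{S_q(g)/q^N}$ exist for all continuous $g$, and they define a probability measure on $[0,4]$.

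Let $\mu$ be the lift of this measure to the unit circle under $\xi=2+z+z^{-1}$, chosen to be invariant under complex conjugation. Then
\begin{equation}\label{eq:beta}
\beta_k:=2\int z^k\,d\mu=\mean{q^{-N}S_q(D_k(x-2))}\in\Z\qquad(k\ge0).
\end{equation}
We claim that
\begin{equation}\label{eq:pos}
\beta_1=-1,\qquad\beta_k\geq0\quad\text{for }2\leq k<\alpha .
\end{equation}
The first assertion holds because $S_q(x)=(n_rd_r-d_rd_c)/q^a\sim q^N$. For the second, divide \eqref{eq:trace} by $q^N(st)^{k/2}\sim q^{N+ak}$. If $2\leq k<\alpha$, every term on the right tends to zero, except for the sum over $i$. Also $y_i=\sigma_i^2/q^a-2+o(1)$, uniformly in $i\ge2$. Now use $W_k\geq0$ and take means.

Let $U_m$ be the uniform probability measure on the primitive $m$-th roots of unity. If $\Lambda<2$, then Theorem \ref{thm:quant} shows that $\mu$ is a finite convex combination
\begin{equation}\label{eq:mix}
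\mu=\sum_{m\geq2}p_mU_m ,
\end{equation}
and that $\Lambda\geq2\cos(\pi/m)$ whenever $p_m>0$. It remains to see what \eqref{eq:beta}, \eqref{eq:pos} and \eqref{eq:mix} imply together.

\begin{lemma}\label{lem:thirty}
Let $\mu$ be a probability measure of the form \eqref{eq:mix} for which all $\beta_k=2\int z^kd\mu$ are integers. Then
\begin{equation}\label{eq:ineq}
\beta_2+\beta_3+\beta_5-2\beta_1\leq2 .
\end{equation}
Suppose in addition that $\beta_1=-1$, and let $m^*$ be the largest $m$ with $p_m>0$. Then $m^*\geq3$, and the following hold.
\begin{enumerate}
\item If $\beta_2\geq0$, then $m^*\geq4$.
\item If $\beta_2,\beta_3\geq0$, then $m^*\geq6$.
\item At least one of $\beta_2,\beta_3,\beta_5$ is negative.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(m)=\int z\,dU_m$. This function is multiplicative. For a prime $\ell$ we have $\rho(\ell)=-1/(\ell-1)$, and $\rho(\ell^i)=0$ for $i\geq2$. In particular $\rho(m)\le1/2$ for $m\ge2$, with equality only at $m=6$. Put
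\[
\rho_k(m)=\int z^k\,dU_m=\rho\bigl(m/\gcd(m,k)\bigr),\qquad F=\rho_2+\rho_3+\rho_5-2\rho_1 .
\]
On the divisors of $30$, the values of $F$ are as follows.
\[
\begin{array}{c|cccccccc}
m&1&2&3&5&6&10&15&30\\ \hline
F(m)&1&1&1&1&-2&-3/2&-7/8&9/8
\end{array}
\]
For every other $m$ we have $F(m)\leq1/2$. Indeed, if $m$ is squarefree, write $m=gh$ with $g\mid30$ and $h>1$ prime to $30$. Then $|F(m)|=|\rho(h)F(g)|\leq2/6$. If $m$ is not squarefree, then $\rho_1(m)=0$ and at most one of $\rho_2(m),\rho_3(m),\rho_5(m)$ is nonzero. That one is a value of $\rho$ at an integer larger than $1$.

Let $p$ be the sum of the $p_m$ with $m\nmid30$. We have shown that
\begin{equation}\label{eq:lp}
\beta_2+\beta_3+\beta_5-2\beta_1=2\sum_mp_mF(m)\leq\frac94-\frac54\,p .
\end{equation}
The left side is an integer, so \eqref{eq:ineq} follows.

Now let $\beta_1=-1$. If $m^*\leq3$, then $\beta_1=-1-p_2$, so $\mu=U_3$ and $\beta_2=-1$. This proves that $m^*\geq3$, and it also proves the first statement.

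Suppose that $m^*\leq5$ and $\beta_2,\beta_3\geq0$. Then $4p_2-2p_4=\beta_2-\beta_1\geq1$ and $3p_3=\beta_3-\beta_1\geq1$. Eliminating $p_5$ gives
\[
1=-\beta_1=2p_2+p_3+\frac{p_5}2=\frac{1+3p_2+p_3-p_4}2\geq\frac12+\frac38+\frac16=\frac{25}{24}.
\]
This contradiction proves the second statement.

Finally, suppose that $\beta_2,\beta_3,\beta_5\geq0$. By \eqref{eq:lp}, all three vanish and $p\leq1/5$. Hence $\beta_{30}\geq2(1-2p)>1$. So $\beta_{30}=2$, which means that $\mu$ is supported on the $30$-th roots of unity. Then $\beta_k$ depends only on $\gcd(k,30)$. Let $z$ have order $m\mid30$. For $\ell=2,3,5$, put $\varepsilon_\ell=-1$ if $\ell\mid m$, and $\varepsilon_\ell=\ell-1$ otherwise. Fourier inversion and the Chinese remainder theorem give
\[
60\,\mu(\{z\})=\sum_{k=0}^{29}\beta_kz^{-k}=2-\varepsilon_2\varepsilon_3\varepsilon_5+\beta_6\varepsilon_5+\beta_{10}\varepsilon_3+\beta_{15}\varepsilon_2 .
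\]
Since $\mu(\{1\})=0$, we get $\beta_{15}=6-4\beta_6-2\beta_{10}$. Nonnegativity of the masses for $m=30$, $15$ and $10$ now reads
\[
3\beta_6+\beta_{10}\geq3,\qquad5\beta_6+3\beta_{10}\leq7,\qquad3\beta_6+4\beta_{10}\geq6 .
\]
The first two inequalities give $4\beta_6\geq2$, and the last two give $11\beta_6\leq10$. No integer satisfies both.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}

For the lower bounds we may assume that $\Lambda<2$. They then follow from \eqref{eq:pos} and Lemma \ref{lem:thirty}, since $\Lambda\geq2\cos(\pi/m^*)$.

The classical projective planes, symplectic quadrangles and split Cayley hexagons of order $q$ are algebraic families. In each case $X$ and $Y$ are the varieties of points and of lines, and $E$ is the variety of flags \cite{VM}. They have $d=q+1$, exponents $2,3,5$, and $\sigma_2=\sqrt q,\sqrt{2q},\sqrt{3q}$ respectively \cite[Table 1]{CKN}.

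For large exponents we use Morgenstern's graphs. Let $g\in\F_2[x]$ be irreducible of even degree $k$, and let $\iota\in\F_2[x]/(g)$ satisfy $\iota^2+\iota+1=0$. Take $q=2^e$ with $e\equiv1\pmod k$. Then both $g$ and $x^2+x+1$ remain irreducible over $\F_q$. By \cite[Theorem 5.13]{Morgenstern}, the Cayley graph of $PGL(2,\F_q[x]/(g))$ with generators
\[
\begin{bmatrix}1&u+v\iota\\(u+v+v\iota)x&1\end{bmatrix},\qquad u,v\in\F_q,\quad u^2+uv+v^2=1,
\]
is a nonbipartite Ramanujan graph of degree $q+1$. These graphs form an algebraic family, in which $X=Y$ is the restriction of scalars of $PGL(2)$ from $\F_{2^k}$ to $\F_2$. Its exponent is $3k\ge 6$ and it has $\Lambda\leq2$. Hence $\Lambda=2$. \qed

\section{Unbalanced Bigraphs}\label{sec:unbal}

In an unbalanced family, the Ramanujan interval $[\sqrt t-\sqrt s,\sqrt t+\sqrt s]$ is far from the origin. We measure the slack at both of its ends, and we permit zero singular values, which occur in the array code bigraphs of \cite{BSV}. Define
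\[
\Lambda^*=\limsup\ \max\{|y_i|:i\geq2,\ \sigma_i\neq0\},
\]
where an empty maximum is $0$. Thus $\Lambda^*<2$ means that, for some $\epsilon>0$ and all large $q$, every nonzero nontrivial singular value is within $(1-\epsilon)\sqrt s$ of $\sqrt t$.

\begin{theorem}\label{thm:unbal}
Suppose that an unbalanced algebraic family has $\Lambda^*<2$. Then $\Lambda^*=2\cos(\pi/m)$ for some integer $m\geq2$, and $n_r=o\bigl((d_rd_c)^{11/2}\bigr)$.
\end{theorem}

\begin{proof}
Let $\nu$ be the number of $i\le n_r$ with $\sigma_i=0$. Since $b\geq a+1$, Lemmas \ref{lem:weil}(2) and \ref{lem:moments} show that the other nontrivial singular values satisfy $\sigma_i^2/q^b=1+O(q^{-1/2})$. Therefore
\[
\nu=\sum_{i\geq2}(1-\sigma_i^2/q^b)^{2N+1}+o(1),
\]
and $\nu$ is a Weil sum by Lemma \ref{lem:weil}(3). It follows that all power sums of the multiset
\[
\Xi_q=\{(\sigma_i^2-s-t)^2/q^{a+b}:i\geq2,\ \sigma_i\neq0\}
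\]
are Weil sums. Its elements are $y_i^2+o(1)$, uniformly in $i$. Lemma \ref{lem:cluster} and Theorem \ref{thm:kron} now give the first claim, exactly as before.

Suppose that the second claim fails, so that $2N\geq11(a+b)$. Put $V_k=W_k/(q^N(st)^{k/2})$. By \eqref{eq:trace},
\begin{equation}\label{eq:unbal}
V_k=q^{-N}\sum_{i\geq2,\ \sigma_i\neq0}D_k(y_i)+(-1)^k\,\frac{\nu\,(s^k+t^k)}{q^N(st)^{k/2}}+R_k ,
\end{equation}
where $R_k$ collects the remaining terms. Since $n_c\sim q^{N+b-a}$, we have $R_2\to1$, $R_k\to0$ for $3\leq k\leq10$, and $R_{11}=O(1)$.

The first term on the right of \eqref{eq:unbal} is bounded. So $V_{11}\geq0$ gives $\nu q^{-N}(t/s)^{11/2}=O(1)$. Because $t/s\to\infty$, it follows that $\nu=o(q^N)$, and that the second term of \eqref{eq:unbal} tends to zero for $k\leq10$.

Define $\mu$ and $\beta_k$ from $\Xi_q$ as in Section \ref{ssec:measure}. Then $\mu$ is a probability measure of the form \eqref{eq:mix}, and the $\beta_k$ are integers. Since $D_{2k}(y)=D_k(y^2-2)$, equation \eqref{eq:unbal} gives
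\[
\mean{V_2}=\beta_1+1,\qquad\mean{V_{2k}}=\beta_k\quad(2\leq k\leq5).
\]
Thus $\beta_1\geq-1$ and $\beta_2,\beta_3,\beta_5\geq0$. Lemma \ref{lem:thirty}(3) excludes $\beta_1=-1$. So $\mean{V_2}\geq1$, which says that there are many cycles of length four. We now concatenate them.

Let $W_2(x)$ count the oriented four-cycles that start at the row $x$. Label each edge at $x$ at random as ``out'' or ``in''. For some labeling, at least $W_2(x)/4$ of these cycles leave by an out-edge and return by an in-edge. Any concatenation of $k$ such cycles is cyclically nonbacktracking. By convexity,
\[
W_{2k}\geq\sum_x\bigl(W_2(x)/4\bigr)^k\geq n_r\bigl(W_2/(4n_r)\bigr)^k .
\]
Hence $\beta_k=\mean{V_{2k}}\geq(\mean{V_2}/4)^k>0$ for $2\le k\le5$, and so $\beta_2,\beta_3,\beta_5\geq1$. Now \eqref{eq:ineq} forces $\beta_1\geq1$. Since $\rho(m)<1/2$ for all $m\geq2$ other than $6$, this means that $\mu=U_6$. But then $\beta_2=-1$, a contradiction.
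\end{proof}

\section{Further Analysis of the Spectra}\label{sec:dist}

Theorem \ref{thm:quant} accounts for the observation in \cite{BSV} that the families with a large gap are also highly degenerate. In an algebraic family, a gap of order $\sqrt d$ forces the spectrum into boundedly many clusters.

For particular families at the Ramanujan bound, the distribution of singular values has been found by computing a monodromy group. See \cite{Katz} for the Kloosterman sums that govern Li's graphs, and \cite{FFKW} for recent examples. The integrality of moments is a familiar feature of that theory. We show that, on average over $q$, integrality alone leaves very few possibilities. The result is related to Helson's theorem on measures whose Fourier coefficients take finitely many values \cite{Helson}.

\begin{theorem}\label{thm:dist}
Consider a balanced algebraic family with $\alpha>1$ and $\Lambda\leq2$, for example a family of Ramanujan graphs with $\alpha>1$. The Ces\`aro means, over $\cQ$, of the empirical distributions of $\sigma_i/\sqrt d$ converge to one of the following laws on $[0,2]$:
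\begin{enumerate}
\item the quarter-circle law $\pi^{-1}\sqrt{4-x^2}\,dx$;
\item the law $\frac12\delta_0+\pi^{-1}(4-x^2)^{-1/2}dx$, which requires $\alpha\leq3$;
\item a law supported on finitely many numbers $2\cos(\pi r)$ with $r\in\Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The limit is the image of the measure $\mu$ of Section \ref{ssec:measure} under $z\mapsto|1+z|$. If $\mu$ has finite support, the bounded integer sequence $\beta_k$ satisfies a reversible linear recurrence. It is therefore periodic, and we are in the third case.

Suppose that $\mu$ has infinite support. Then the determinants $\Delta_k=\det(\beta_{|i-j|})_{i,j=1}^k$ are positive integers, with $\Delta_1=2$ and $\Delta_2=3$. Let $\Phi_k$ be the unique monic polynomial of degree $k$ of least norm in $L^2(\mu)$. The ratio $\Delta_{k+1}/\Delta_k=2\|\Phi_k\|^2$ is nonincreasing in $k$. It is never below $1$, since otherwise $\Delta_k\to0$.

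Suppose that the ratio equals $1$ at some $k$. It then remains $1$, so $\Phi_{k+i}=z^i\Phi_k$ for all $i\geq0$. These polynomials are orthogonal, so $|\Phi_k|^2\mu$ is a positive multiple of Lebesgue measure. As $\mu$ is finite, $\Phi_k$ has no zero on the circle, and $\mu$ has density $c/|\Phi_k|^2$. The integers $\beta_i$ then tend to zero, so this density is a trigonometric polynomial. Its reciprocal is one too, so it is constant. This contradicts $\beta_1=-1$. Hence $\Delta_{k+1}>\Delta_k$ for all $k$.

For $k\geq2$, the Desnanot--Jacobi identity gives
\[
\Delta_{k+1}\Delta_{k-1}=\Delta_k^2-H_k^2 ,
\]
where $H_k$ is the minor obtained by deleting the first row and last column of the matrix of order $k+1$. This minor equals $\pm\Delta_{k-1}\beta_k$ plus a function of $\beta_0,\dots,\beta_{k-1}$. If $\Delta_{k-1}=k$ and $\Delta_k=k+1$, then
\[
k+1<\Delta_{k+1}\leq(k+1)^2/k<k+3 .
\]
By induction, $\Delta_{k+1}=k+2$ and $H_k=\pm1$ for all $k\geq2$. Changing $\beta_k$ by one changes $H_k$ by $k$. So there are at most two choices for $\beta_2$, and at most one for each later $\beta_k$.

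Consequently there are at most two possible measures. Two measures do satisfy the conditions. One is $(1-\cos\phi)\,d\phi/2\pi$, which has $\beta_k=0$ for $k\geq2$. The other is $\frac12\delta_{-1}+d\phi/4\pi$, which has $\beta_k=(-1)^k$ for $k\geq1$. Their images are the first two laws. The second has $\beta_3=-1$, so it requires $\alpha\leq3$ by \eqref{eq:pos}.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined how far below the Ramanujan bound a balanced algebraic family can lie. The possible constants are the numbers $2\cos(\pi/m)$, and none of them is available beyond the size of a generalized hexagon. In particular, the slack of order $\sqrt d$ on which the perturbation method of \cite{BSV} relies cannot persist along any algebraic family of exponent larger than $5$.

Several questions are not settled here. Our conclusions concern the upper limit along extension fields of one characteristic, so they do not cover a construction that has a gap only over prime fields. Condition \eqref{eq:irr} is used in an essential way, and we do not know what happens when $d\sim cq^a$ with $c\geq2$. We do not claim that the exponent $11/2$ in Theorem \ref{thm:unbal} is optimal. Finally, it remains open whether \textit{any} regular graphs with $d\to\infty$ satisfy both $n\geq d^{5+\epsilon}$ and $\sigma_2\leq(2-\epsilon)\sqrt d$. By Theorem \ref{thm:size}, such graphs cannot form an algebraic family.

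\end{document}
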